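# The Depth Cost of Learning to Desingularize

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference recovers the leading term $-\lambda\log n$ of the log evidence of a singular model once the model has been desingularized. It has been proposed to learn the desingularization with affine coupling layers. We determine how much of the guarantee survives with $L$ layers whose conditioner networks have any fixed size. In dimension $d$, the worst-case error in $\lambda$ is of order $1/(L^{2/(d-2)}-1)$, with absolute constants, once $L$ exceeds a polynomial in $d$. When $\log d\ll\log L\ll d$ it is asymptotic to $d/(2\log_2L)$. Neither width nor a generalized gamma source improves this rate, and ReLU conditioners make it worse. For generic Gaussian location models there is a threshold: the error can be made arbitrarily small at bounded depth if and only if $\lambda\ge d/4$.

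## 1 Introduction

The evidence of a singular model is governed by its **real log canonical threshold** (RLCT), which takes the place of the parameter count (Watanabe, 2009). If a variational approximation gets this number wrong, its divergence from the posterior grows with the sample size. Bhattacharya et al. (2020) showed that a generalized gamma mean-field family gets it right after a resolution of singularities. Resolution maps are rarely available, so *Variational Inference via Resolution of Singularities* (henceforth VIRS; see also Wei & Lau, 2023) substitutes a fixed stack of affine coupling layers, trained on the variational objective.

We ask what this substitution costs: **how does the error in the RLCT depend on the number of layers?**

Throughout, $d=2h\ge4$, and $W\subset\mathbb R^d$ is a closed cube centred at the origin. The prior $\varphi$ is continuous and positive on $W$ and zero elsewhere. For a realizable model-truth-prior triplet, $K(w)$ denotes the Kullback-Leibler divergence from the truth to the model. We assume that $K\not\equiv0$ is nonnegative and real analytic near $W$. By Watanabe (2009, Theorem 6.7),

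$$\bar Z_K(n):=\int_We^{-nK(w)}\varphi(w)\,dw=n^{-\lambda+o(1)},\tag{1}$$

where $\lambda$ is the RLCT.

Our hard instances are **location models** $y\sim N(F(w),I_k)$ with truth $N(0,I_k)$, where $F$ is analytic and $1\le k<d$. Here $K=\frac12|F|^2$. We call such a model **nondegenerate** if $F$ vanishes at an interior point of $W$ and $F'$ has rank $k$ at every zero in $W$. The model is then strictly singular, its true parameters form a manifold of dimension $D:=d-k$, and $\lambda=k/2$.

## 2 Variational inference with coupling flows

Write a point of $\mathbb R^d$ as $(x,y)\in\mathbb R^h\times\mathbb R^h$. An **affine coupling layer** (Dinh et al., 2017) is a map

$$(x,y)\mapsto\big(x,\;y\odot e^{s(x)}+t(x)\big),$$

or the same with $x$ and $y$ exchanged. The networks $s$ and $t$ are its **conditioners**. An **architecture** of depth $L$ is a composition $G_\theta$ of $L$ alternating layers in which each conditioner has a fixed, finite number of units. The weights $\theta$ are unrestricted and may depend on $n$. We consider two classes, with tanh conditioners and with (possibly leaky) ReLU conditioners, both with linear output layers.

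Let $\mathcal Q$ consist of the laws of all vectors $\xi$ with $\xi_j=v_j$ or $\xi_j=e^{v_j}$, where $v$ has a log-concave density. The logarithm of a generalized gamma variable has a log-concave density. Hence $\mathcal Q$ contains the truncated and untruncated sources of VIRS, as well as all Gaussians. The deterministic variational objective is

$$\Psi_K(q,G)=-nE_qK(G(\xi))-\mathrm{KL}(G_\#q\,\|\,\varphi)\le\log\bar Z_K(n).$$

The difference between the two sides is the divergence from $G_\#q$ to the density $e^{-nK}\varphi/\bar Z_K(n)$. Define the **depth-$L$ variational RLCT** by

$$\lambda_L=\inf_{\text{architectures of depth }L}\ \limsup_{n\to\infty}\ \frac{-\sup_{q\in\mathcal Q,\,\theta}\Psi_K(q,G_\theta)}{\log n}.\tag{2}$$

A superscript tanh or relu indicates the class. Clearly $\lambda_L\ge\lambda_{L+1}\ge\lambda$. The equality $\lambda_L=\lambda$ says that sufficiently large conditioners make the error as small as desired.

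**Contribution** Our main result, Theorem 7.1, shows that for $L\ge Cd^4$,

$$\sup_{\text{triplets}}\big(\lambda_L^{\tanh}-\lambda\big)\asymp\frac1{L^{2/(d-2)}-1},\tag{3}$$

with constants independent of $d$ and $L$. Keeping the worst-case error below one therefore takes $2^{\Theta(d)}$ layers. Theorem 7.2 gives the order of $\lambda_L-\lambda$ for generic location models:

| Conditioners | $\lambda<d/4$ | $\lambda\ge d/4$ |
|---|---|---|
| tanh | $L^{-2/(d-4\lambda)}$ | zero beyond an absolute depth |
| ReLU | $L^{-1/(d-2\lambda)}$ | $L^{-1/(d-2\lambda)}$ |

The lower bounds allow the source to be optimized over all of $\mathcal Q$. The upper bounds hold with any one fixed source of finite entropy on $[0,1]^d$. Tuning a generalized gamma source thus changes none of these rates.

**Remark.** *These statements concern the best attainable objective as $n\to\infty$ with the architecture held fixed. They do not address training, or conditioners that grow with $n$.*

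## 3 Tame geometry

We need estimates that hold uniformly over unbounded weights. Call a set or function **definable** if it is given by a first-order formula built from real polynomials, $\exp$, and analytic functions restricted to compact cubes. These sets form an o-minimal structure (van den Dries & Miller, 1994). The function $K|_W$ is definable. Each architecture is a **definable family**, meaning that $G_\theta(\xi)$ is definable jointly in $(\theta,\xi)$. We use two standard facts.

**(T1)** (van den Dries, 1998). Uniformly over a definable family, subsets of $\mathbb R$ have boundedly many components, and functions of one variable have boundedly many intervals of monotonicity. Definable maps do not raise dimension. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$, and hence measure zero. The same holds for the set of points near which a definable function fails to be $C^r$.

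**(T2)** (Yomdin & Comte, 2004; also a consequence of the parametrization theorem of Pila & Wilkie, 2006). Suppose that a definable family of subsets of a fixed cube has members of dimension at most $P$. Then each member is covered by $C\tau^{-P}$ balls of radius $\tau$, for all $\tau\le1$.

**Lemma 3.1.** *Let $(f_\theta)$ be a uniformly bounded definable family of maps on an open cube $I\subset\mathbb R^d$. For each $r$ and $\eta>0$ there is $B$, independent of $\theta$, with the following property. Outside a set of volume $\eta$, the map $f_\theta$ is locally $C^r$ and its derivatives of order at most $r$ are bounded by $B$. The same holds throughout some cube of side $1/B$.*

*Proof.* For the first claim we may treat one component $f$ at a time. By (T1), $f$ has uniformly bounded variation on axis-parallel lines, so $\int_I|\partial_jf|\le C$. Thus $|\partial_jf|\le B_1$ outside a set of volume $C/B_1$. The functions $\partial_jf\cdot1\{|\partial_jf|\le B_1\}$, set to zero where undefined, again form a bounded definable family. They agree with $\partial_jf$ near almost every point where $|\partial_jf|\le B_1$. Induction on $r$ proves the first claim.

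The set of good points is definable, and we may arrange that it fills half of $I$. Divide $I$ into $m^d$ equal cubes. By (T2), only $O(m^{d-1})$ of them meet the boundary of the good set. For a large fixed $m$, some cube therefore lies inside it. $\square$

Call a map **triangular** if $T(z)_j=\sigma_jz_j+a_j(z_1,\dots,z_{j-1})$ with constants $\sigma_j>0$.

**Lemma 3.2.** *Fix a definable family of subsets of a cube and $\eta>0$. There are $c>0$ and a definable family of triangular maps such that each member $A$ of positive volume contains an image $T((0,1)^d)$ with $\prod_j\sigma_j\ge c\,(\operatorname{vol}A)^{1+\eta}$.*

*Proof.* We use induction on the dimension. In dimension one, take a longest interval of $A$.

In general, let $\ell(x)$ and $a(x)$ be the length and left endpoint of the first longest interval in the fibre of $A$ over $x\in\mathbb R^{d-1}$, with $\ell=0$ on empty fibres. By (T1), $\int\ell\ge c\operatorname{vol}A$. Put $m=\sup_{\sigma>0}\sigma\,(\operatorname{vol}\{\ell\ge\sigma\})^{1+\eta}$. Since $\ell$ is bounded,

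$$c\operatorname{vol}A\le\int_0^{C}(m/\sigma)^{1/(1+\eta)}\,d\sigma\le C'm^{1/(1+\eta)}.$$

Choose $\sigma_d$ attaining at least half the supremum. The sets $\{\ell\ge\sigma_d\}$ form a definable family with one more parameter. Let $\tilde T$ be the map supplied for this set by induction, and append the coordinate $\sigma_dz_d+a(\tilde T(z_1,\dots,z_{d-1}))$. $\square$

## 4 Related work

Variational free energies of singular models were first computed one model at a time, for example by Nakajima & Watanabe (2007). The general guarantees of Bhattacharya et al. (2020), VIRS, Wei & Lau (2023) and Plummer et al. (2025) all take the resolved coordinates as given. Coupling flows are universal approximators when their size may grow with the required accuracy (Teshima et al., 2020; Koehler et al., 2021; Draxler et al., 2024). The closest depth bounds that we know are those of Koehler et al. (2021). They show that four layers cannot represent every linear map exactly, whatever the conditioners. They also give a bound for Lipschitz flows that counts weights, and so weakens as the width grows. Geuchen et al. (2024) find the sharp rate of approximation by sums of multivariate ridge functions. We borrow their decomposition of polynomials, but their lower bound does not cover compositions. Counting Taylor coefficients to rule out superpositions goes back to Hilbert's thirteenth problem (Hilbert, 1902), and Randriambololona (2005) gives a subanalytic version. We make the count quantitative by a covering argument in the style of Sauer et al. (1991) and Yomdin & Comte (2004).

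## 5 A lower bound for every width

The **$r$-jet** $j^rf(u)$ is the degree-$r$ Taylor polynomial of $z\mapsto f(u+z)$. For $r\ge1$, call a random analytic map $F$ **$r$-diffuse** if it has two properties:

- its derivatives of order at most $r+1$ are bounded on $W$ by a nonrandom constant;
- $j^rF(w)$ has a density that is bounded uniformly over $w\in W$.

For example, take any analytic $F_0$ and any $\eta>0$, and put

$$F(w)=F_0(w)+\sum_\alpha c_\alpha\frac{w^\alpha}{\alpha!},\qquad c_\alpha\text{ independent and uniform on }[-\eta,\eta]^k.\tag{4}$$

Given the coefficients with $|\alpha|>r$, the jet at $w$ is an affine image of the others, with a nonzero determinant that does not depend on $w$. So $F$ is $r$-diffuse for every $r$. It remains $r$-diffuse if the sum is cut off at degree $r$.

**Theorem 5.1.** *Let $F$ be $r$-diffuse and put $N=\binom{r+D}{r}$. Almost surely, if $F$ has a zero in the interior of $W$, then the location model is nondegenerate and, for every $L$,*

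$$\lambda_L-\lambda\ \ge\ \frac{D+1}{2r}\Big(1-\frac P{kN}\Big),\qquad P=\begin{cases}(L+2)\,d\binom{r+h}{r}&\text{for tanh},\\[2pt](L+2)\,d\,(h+1)&\text{for ReLU}.\end{cases}\tag{5}$$

*The first value of $P$ is valid for every definable family of continuous conditioners. The second remains valid if $s$ or $t$ has a final tanh, as in VIRS. Both bounds hold with $\liminf$ in equation 2.*

*Proof.* **Step 1: nondegeneracy.** The 1-jets with value zero and rank less than $k$ form a set of codimension $k+(d-k+1)=d+1$. By (T2), the probability that $j^1F(w)$ lies within $C\tau$ of this set is $O(\tau^{d+1})$. Take a union bound over a $\tau$-net of $W$ and let $\tau\to0$. Almost surely, $F'$ has rank $k$ at every zero in $W$.

Put $\delta_*=\frac{D+1}r(1-\frac P{kN})$. Since $\lambda_L\ge\lambda$, we may assume $\delta_*>0$.

**Step 2: flows have few jets.** Every source can be written as $\xi=\mathcal E(Au+b)$. Here $u$ is log-concave with mean zero and identity covariance, $A$ is invertible, and $\mathcal E$ exponentiates some of the coordinates. Put $\Phi(u)=G_\theta(\mathcal E(Au+b))$.

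All partial compositions are definable injections. By (T1), for almost every $u$, each conditioner is therefore $C^r$ near the point at which it is evaluated. The jet $j^r\Phi(u)$ is then a definable function of $A$, of $Au+b$, and of the $r$-jets of the $d$ scalar components of $(s,t)$ in each layer. Each of these jets has $\binom{r+h}r$ coefficients. A ReLU network is locally affine almost everywhere, so in that case $h+1$ numbers determine the jet, with or without a final tanh.

There are finitely many choices of $\mathcal E$, and $d^2+d\le2d(h+1)$. Hence, for almost every $u$, the jet $j^r\Phi(u)$ lies in a definable set $\mathcal J$ of dimension at most $P$. This set does not depend on the size of the conditioners.

**Step 3: none of these jets follows the zero set closely.** For a jet $\gamma$, let $s_1\ge\dots\ge s_d$ be the singular values of $\gamma'(0)$, and put $\Delta(\gamma)=s_1\cdots s_D$. Fix an integer $B$ and a rational $\delta\in(0,\delta_*)$. We claim that almost surely, for all small $\epsilon$,

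$$\gamma\in\mathcal J,\quad\gamma(0)\in W,\quad\|\gamma\|\le B,\quad\|j^r(F\circ\gamma)(0)\|\le B\epsilon\quad\Longrightarrow\quad\Delta(\gamma)<\epsilon^\delta.\tag{6}$$

First fix $\gamma$ with $\gamma(0)\in W$ and $\Delta(\gamma)>0$. Choose orthonormal coordinates $z$ in its domain, and $y$ centred at $\gamma(0)$, in which $\gamma'(0)=\operatorname{diag}(s_i)$. For a polynomial $Q(y)$ of degree at most $r$, let $\Lambda Q$ be the $r$-jet of $Q\circ\gamma$ restricted to $z_{D+1}=\dots=z_d=0$. For $\alpha\in\mathbb N^D$,

$$\Lambda y^\alpha=s^\alpha z^\alpha+\text{terms of higher degree}.$$

On the $N$-dimensional space of polynomials in $y_1,\dots,y_D$, the map $\Lambda$ is therefore triangular, with determinant

$$\prod_{|\alpha|\le r}s^\alpha=\Delta(\gamma)^{rN/(D+1)}.$$

The exponent comes from the symmetry among $\alpha_1,\dots,\alpha_D$ and $r-|\alpha|$. The jet of $F$ at $\gamma(0)$ has bounded density and bounded support, uniformly over orthonormal coordinates. Integrating first over the coefficients of $y^\alpha$, $\alpha\in\mathbb N^D$, in all $k$ components gives

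$$\Pr\big(\|j^r(F\circ\gamma)(0)\|\le C\tau\big)\le C'\big(\tau\,\Delta(\gamma)^{-r/(D+1)}\big)^{kN}.\tag{7}$$

Now let $\tau=2^{-i}$ and

$$S_\tau=\{\gamma\in\mathcal J:\gamma(0)\in W,\ \|\gamma\|\le B,\ \Delta(\gamma)\ge\tau^\delta\}.$$

By (T2), $S_\tau$ contains a $\tau$-net of $O(\tau^{-P})$ points. The map $\gamma\mapsto j^r(F\circ\gamma)(0)$ is Lipschitz on $S_\tau$, uniformly in $F$ and $\tau$. If equation 6 fails for some $\epsilon\in[\tau,2\tau]$, then the event in equation 7 occurs at a net point. This has probability

$$O\big(\tau^{\,kN(1-\delta r/(D+1))-P}\big).$$

The exponent is positive because $\delta<\delta_*$, so the Borel-Cantelli lemma proves the claim. Fix a nondegenerate $F$ for which the claim holds for all $B$, $\delta$ and $L$.

**Step 4: a large objective produces such a jet.** Fix an architecture and $0<\mu<\mu'$. Suppose that for arbitrarily large $n$ there are $q$ and $\theta$ with $\Psi_K(q,G_\theta)\ge-\mu\log n$. Both terms of $-\Psi_K$ are nonnegative, so each is at most $\mu\log n$. In particular, $\Phi(u)\in W$ almost surely.

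Let $\rho$ be the density of $u$, and put

$$Y=\log\frac{\rho(u)}{|\det\Phi'(u)|\,\varphi(\Phi(u))}.$$

Then $EY\le\mu\log n$ and $Ee^{-Y}\le1$, so $EY_+\le\mu\log n+1$. By Markov's inequality there is a constant $\eta>0$ with $\Pr(Y\le\mu'\log n)\ge5\eta$ for large $n$.

Put $\epsilon=n^{-1/2}\log n$. We discard four events, each of probability at most $\eta$.

1. The event $|F(\Phi(u))|>\epsilon$. Its probability is at most $2\mu/\log n$.
2. The event $u\notin I$, where $I$ is a fixed cube chosen by Chebyshev's inequality.
3. The event that $u\in I$ and $\rho(u)<\eta/\operatorname{vol}I$.
4. The exceptional set of Lemma 3.1 for the map that equals $(\Phi,\epsilon^{-1}F\circ\Phi)$ on $U=\{\Phi\in W,\ |F\circ\Phi|\le\epsilon\}$ and zero elsewhere.

The maps in item 4 form a bounded definable family with parameters $(\theta,A,b,\epsilon)$. Small volume implies small probability there, because isotropic log-concave densities are bounded by a constant depending only on $d$ (Lovász & Vempala, 2007). We also discard the boundary of $U$ and the null set of Step 2.

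Some point $u$ with $Y\le\mu'\log n$ remains. Its jet $\gamma=j^r\Phi(u)$ satisfies the hypotheses of equation 6, with $B$ independent of $n$, and $|\det\gamma'(0)|\ge cn^{-\mu'}$.

By Step 1 and compactness, the $k$-th singular value of $F'(\gamma(0))$ is bounded below for large $n$. Since $F'(\gamma(0))\gamma'(0)=O(\epsilon)$, the $k$ smallest singular values of $\gamma'(0)$ are $O(\epsilon)$. Therefore

$$cn^{-\mu'}\le|\det\gamma'(0)|\le C\epsilon^k\Delta(\gamma)\le C\epsilon^{k+\delta}.$$

This forces $\mu'\ge(k+\delta)/2$. Let $\mu'\downarrow\mu$ and $\delta\uparrow\delta_*$. $\square$

The size of the conditioners entered only through the constant $B$, which has no effect on the coefficient of $\log n$.

**Remark.** *The support of the prior was used only to place $\Phi(u)$ in $W$. If $F$ is defined on $\mathbb R^d$ and $|F|$ is bounded away from zero outside $W$, the proof also covers Gaussian priors, for which untruncated sources can have a finite objective.*

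**Remark.** *Let $\Psi$ be the empirical objective, in which the average log likelihood ratio $K_n$ replaces $K$. In a location model, $nK_n=\frac n2|F|^2-\sqrt n\langle\zeta,F\rangle\ge\frac n2K-|\zeta|^2$ with $\zeta\sim N(0,I_k)$. So our lower bounds hold with $E\sup\Psi$ in equation 2. The upper bounds do too, since $E\sup\Psi\ge\sup\Psi_K$.*

## 6 Desingularizing with $L$ layers

Put $M^{\rm relu}(D,r)=\binom{r+D}r$. Put $M^{\tanh}(D,r)=1$ if $D\le h$, and otherwise

$$M^{\tanh}(D,r)=\min\Big\{\binom{r+D-h}{r},\ \Big\lceil\Big(\frac d{h-r}\Big)^rr\log d\Big\rceil\Big\},\tag{8}$$

where the second entry is omitted if $r\ge h$.

**Theorem 6.1.** *There is an absolute constant $C_1\ge1$ such that the following hold for either class and all $r\ge1$.*

*(a) For every triplet, $\lambda_L\le\lambda+\frac{d-1}{2(r+1)}$ whenever $L\ge C_1d\,M(d-1,r)$.*

*(b) For a nondegenerate location model, $\lambda_L\le\lambda+\frac D{2(r+1)}$ whenever $L\ge C_1d\,M(D,r)$. If $D\le h$, then $\lambda_L^{\tanh}=\lambda$ for all $L\ge C_1$.*

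Say that a set of maps **costs** $L$ layers if all its members are local $C^1$ limits of flows from a single architecture of depth $L$. Costs add under composition, up to an absolute factor for identity layers that restore the alternation. A **shear** is a map $w\mapsto w+Q(w)e_j$ in which $Q$ does not depend on $w_j$.

**Lemma 6.2.** *Affine maps of positive determinant cost $O(1)$ layers. Shears by polynomials of degree at most $r$ in $D$ coordinates cost $O(M(D,r))$ layers. The constants are absolute.*

*Proof.* ReLU networks of fixed size represent all affine conditioners exactly. Tanh networks of fixed size have all polynomials of degree at most $r$ in their local $C^1$ closure (Mhaskar, 1996). Indeed, choose $b$ at which no derivative of tanh vanishes, and let $\ell$ be a linear form. Then $\ell^i$ is a multiple of $\partial_\tau^i\tanh(b+\tau\ell)|_{\tau=0}$, which is a limit of difference quotients using $i+1$ units. Such powers span the polynomials.

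For $h\ge4$, every matrix of positive determinant is a product of 48 layers with constant $s$ and linear $t$ (Koehler et al., 2021, Theorem 2). For $h=2,3$, Gaussian elimination gives a bounded number, because each elementary transvection is such a layer or a commutator of two. A translation takes two layers. This proves the first claim.

Suppose that $Q$ is a function of at most $h$ linear forms that vanish on $e_j$. There are positively oriented linear coordinates $(x,y)$ in which the shear reads $y_1\mapsto y_1+g(x)$. For polynomial $g$, it therefore costs $O(1)$ tanh layers. For $g=ce^{\ell(x)}$ it costs $O(1)$ ReLU layers: apply $y_1\mapsto y_1e^{-\ell(x)}+c$ and then $y_1\mapsto y_1e^{\ell(x)}$. Shears along $e_j$ compose by addition, so it remains to split $Q$ into $M(D,r)$ terms of these kinds.

*ReLU.* Replace each $w_i$ by $(e^{\tau w_i}-1)/\tau$. This turns $Q$ into a combination of the $\binom{r+D}r$ exponentials $e^{\tau\langle\alpha,w\rangle}$ with $|\alpha|\le r$. The result converges to $Q$ as $\tau\to0$.

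*Tanh, first entry of equation 8.* We follow Geuchen et al. (2024). Split the variables into $h-1$ variables $u$ and $D-h+1$ variables $v$. Choose $\binom{r+D-h}r$ linear forms $\ell_i(v)$ whose $r$-th powers span the forms of degree $r$ in $v$. Differentiating shows that their lower powers span the forms of each lower degree. Hence $Q=\sum_ig_i(u,\ell_i(v))$ with $\deg g_i\le r$.

*Tanh, second entry.* A random set of $h$ of the $D$ variables contains $r$ given variables with probability at least $((h-r)/d)^r$. There are fewer than $d^r$ sets of $r$ variables. By a union bound, the stated number of $h$-sets can be chosen to contain them all. Group the monomials of $Q$ accordingly. $\square$

*Proof of Theorem 6.1.* Fix a source $q_0\in\mathcal Q$ of finite entropy on $[0,1]^d$, and put $\epsilon=n^{-1/2}$. Suppose that a set of diffeomorphisms $T_\epsilon$ costs $L$ layers and that, for small $\epsilon$,

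$$T_\epsilon([0,1]^d)\subset\operatorname{int}W\cap\{K\le C\epsilon^2\},\qquad\det T_\epsilon'\ge\epsilon^{2\mu}.\tag{9}$$

Then $\Psi_K(q_0,T_\epsilon)\ge-\mu\log n-O(1)$. For each $n$, the objective is continuous at $T_\epsilon$ under $C^1$ convergence on the cube. Hence $\lambda_L\le\mu$.

(a) Let $A_\epsilon=\{w\in W:K(w)\le\epsilon^2\}$. For every $\nu$ we have $\bar Z_K(\nu)\le C\operatorname{vol}A_\epsilon+e^{-\nu\epsilon^2}$. Taking $\nu=\lceil\epsilon^{-2}\log^2\epsilon\rceil$ and using equation 1 gives

$$\operatorname{vol}A_\epsilon\ge\epsilon^{2\lambda+o(1)}.\tag{10}$$

For any $\eta>0$, Lemma 3.2 supplies a triangular map $T$ into $A_\epsilon$ with $\prod\sigma_j\ge\epsilon^{2\lambda(1+\eta)+o(1)}$. By Lemma 3.1, its derivatives of order $r+1$ are uniformly bounded on some cube of fixed side $c$. Inside that cube take a box with side $c\epsilon^{1/(r+1)}$ in the first $d-1$ directions and side $c$ in the last.

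Replace each $a_j$ by its Taylor polynomial of degree $r$ at a corner of the box. Since no $a_j$ depends on $z_d$, this moves the image of each point by $O(\epsilon)$. Multiply the map by $1-C\epsilon$, with $C$ large, to bring the image into the interior of $W$. Finally, rescale the box to $[0,1]^d$.

Because $K\ge0$ near $W$, for a small fixed $\tau$ we have $0\le K(w-\tau\nabla K(w))\le K(w)-\frac\tau2|\nabla K(w)|^2$ on $W$. So $\sqrt K$ is Lipschitz on $W$, and $K=O(\epsilon^2)$ on the new image. As $\eta$ is arbitrary, equation 9 holds for any $\mu>\lambda+\frac{d-1}{2(r+1)}$.

The resulting map is triangular and polynomial of degree at most $r$. It is a positive diagonal map followed by shears along $e_d,e_{d-1},\dots,e_1$, in that order. By Lemma 6.2 it costs $O(d\,M(d-1,r))$ layers.

(b) Near an interior zero $w_0$, the set $\{F=0\}$ is a graph $w''=f(w')$ over $D$ of the coordinates. Let $f_r$ be the degree-$r$ Taylor polynomial of $f$ at $w_0'$, and put

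$$w'=w_0'+\epsilon^{1/(r+1)}z',\qquad w''=f_r(w')+\epsilon z''.$$

This map satisfies equation 9 with $\mu=\frac k2+\frac D{2(r+1)}$. It is an affine map followed by $k$ shears in $D$ variables, which gives the first assertion.

If $D\le h$, a signed permutation of positive determinant places $w'$ among the conditioning coordinates and any $h$ coordinates of $w''$ among the others. Since $k<2h$, two polynomial layers then perform all $k$ shears. The cost is $O(1)$ tanh layers for every $r$, and we let $r\to\infty$. $\square$

## 7 The depth laws

Let $\Gamma(d,L)$ be the supremum of $\lambda_L-\lambda$ over all triplets in dimension $d$.

**Theorem 7.1.** *There is an absolute constant $C$ such that, for all even $d\ge4$ and $L\ge Cd^4$,*

$$\frac{1}{56\,(L^{2/(d-2)}-1)}\le\Gamma^{\tanh}(d,L)\le\frac C{L^{2/(d-2)}-1}.$$

*The lower bound holds already for $L\ge3d$. If $\log d=o(\log L)$ and $\log L=o(d)$, then*

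$$\Gamma^{\tanh}(d,L)\sim\frac d{2\log_2L}.$$

*For fixed $d$ and $L\to\infty$, we have $\Gamma^{\rm relu}(d,L)\asymp L^{-1/(d-1)}$.*

*Proof.* Put $\kappa=L^{1/(h-1)}-1$. For the lower bounds take $k=1$, and use equation 4 with $F_0=w_1$ and $\eta$ small enough that $F$ changes sign inside $W$. Then

$$\frac N{\binom{r+h}r}=\prod_{i=1}^r\frac{d-1+i}{h+i}=\prod_{i=h+1}^{d-1}\Big(1+\frac ri\Big)\ge\Big(1+\frac rd\Big)^{h-1}.\tag{11}$$

Suppose $L\ge3d$. Then $(3d)^{1/(h-1)}\le\min(12,1+\kappa)$, so $(3dL)^{1/(h-1)}\le1+13\kappa$. Take $r=\lceil13d\kappa\rceil$. Since $d\kappa\ge\log L\ge1$, we have $r\le14d\kappa$. The ratio in equation 11 is at least $3dL\ge2d(L+2)$, so $P/N\le\frac12$. Theorem 5.1 gives $\Gamma^{\tanh}\ge d/(4r)\ge1/(56\kappa)$.

For the upper bound, note that $M^{\tanh}(d-1,r)\le8^rd$. This follows from the second entry of equation 8 when $r\le h/2$, and from the first otherwise. If $L\ge(C_1d^2)^2$, Theorem 6.1(a) therefore applies with $r=\lfloor\log_{64}L\rfloor$, and gives $\Gamma^{\tanh}\le7/\log(1+\kappa)$. This is $O(1/\kappa)$ for $\kappa\le\kappa_0:=8eC_1$.

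For $\kappa>\kappa_0$, take $r=\lfloor(h-1)\kappa/\kappa_0\rfloor$. Using $d\le4^{h-1}$, we find

$$C_1d\binom{r+h-1}{h-1}\le(4C_1)^{h-1}\Big(\frac{2e\kappa}{\kappa_0}\Big)^{h-1}=\kappa^{h-1}\le L.$$

Theorem 6.1(a) now gives $\Gamma^{\tanh}\le3\kappa_0/(2\kappa)$.

In the intermediate regime, let $r\asymp\log L$. Then $d=L^{o(1)}$, and both the ratio in equation 11 and the second entry of equation 8 equal $2^{(1+o(1))r}$. Apply Theorem 5.1 with $r=\lceil(1+\eta)\log_2L\rceil$ and Theorem 6.1(a) with $r=\lfloor(1-\eta)\log_2L\rfloor$, and then let $\eta\to0$.

For ReLU, $N=M^{\rm relu}(d-1,r)\asymp r^{d-1}$ and $P\asymp L$. Take $r$ to be a large multiple of $L^{1/(d-1)}$ in Theorem 5.1, and a small multiple in Theorem 6.1(a). $\square$

**Theorem 7.2.** *Let $F$ be $r$-diffuse for every $r$, as in equation 4. Almost surely, if $F$ has a zero in the interior of $W$, then $\lambda=k/2$ and the following hold as $L\to\infty$, with constants depending only on $d$.*

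1. *If $\lambda<d/4$, then $\lambda_L^{\tanh}-\lambda\asymp L^{-2/(d-4\lambda)}$.*
2. *If $\lambda\ge d/4$, then $\lambda_L^{\tanh}=\lambda$ for all $L\ge C_1$.*
3. *In both cases, $\lambda_L^{\rm relu}-\lambda\asymp L^{-1/(d-2\lambda)}$.*

*Proof.* The condition $\lambda\ge d/4$ means $D\le h$, so item 2 is contained in Theorem 6.1(b). For item 1 put $a=D-h=(d-4\lambda)/2$, and for item 3 put $a=D=d-2\lambda$. In each case $P/N\asymp Lr^{-a}$ and $M(D,r)\asymp r^a$. Take $r$ to be a large multiple of $L^{1/a}$ in Theorem 5.1, and a small multiple in Theorem 6.1(b). $\square$

## 8 Examples

Our first example is the architecture used in the experiments of VIRS, which has four layers and leaky ReLU conditioners. Take $d=1152$, one of the dimensions tested there, and a generic cubic location model with $k=1$, so that $\lambda=\frac12$. Equation 5 with $r=3$ gives an error greater than $189$, at every width and for every source in $\mathcal Q$. For comparison, the construction in Theorem 6.1(b) with $r=1$ is an affine map, and leaves an error below $288$. Changing the activation does not remove the problem. For a generic polynomial of degree $17$, equation 5 gives an error greater than $31$ for all definable conditioners.

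The two models tested in VIRS are more forgiving. Its reduced rank regression has $A\in\mathbb R^{H\times(H+3)}$, $B\in\mathbb R^{H\times H}$ and a truth $B_0A_0$ of rank $H$. Assume that $(A_0,B_0)$ is interior to $W$ and that the inputs have a nonsingular second moment matrix $\Sigma$. Then $K=\frac12|F|^2$ with $F=(BA-B_0A_0)\Sigma^{1/2}$. At every zero $B$ is invertible, so $F'$ has full rank and $D=H^2\le h$. By Theorem 6.1(b), $\lambda_L^{\tanh}=\lambda$ at a depth independent of $H$.

The other model is the network $\sum_{j\le H}b_j\tanh(a_jx)$ with zero truth. Its RLCT is far below $d/4$ for large $H$, but it is linear in half of its weights. Appendix A uses this to show that $\lambda_L^{\tanh}=\lambda$ for $L\ge Cd^2$. Thus neither model exhibits the obstruction at all depths that is present for a generic location model with $\lambda<d/4$.

## 9 Conclusion

We have determined the worst-case error in the RLCT when a resolution map is replaced by $L$ affine coupling layers. The error arises because a conditioner sees only half of the coordinates, so a flow has too few Taylor coefficients to follow a generic set of true parameters of dimension greater than $d/2$. Width and the choice of source do not change the resulting rates, while depth and smooth conditioners do. Two questions remain open. One is whether the threshold $d/4$ persists when the set of true parameters has singular points. The other is whether every fully trainable neural network has enough structure to reach its RLCT at a depth polynomial in $d$.

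## A Models that are linear in half of their weights

**Lemma A.1.** *Suppose that $K(a,b)=b^\top\Omega(a)\,b$ with $a,b\in\mathbb R^h$ and $\Omega$ symmetric. Then $\lambda_L^{\tanh}=\lambda$ for $L\ge Cd^2$, where $C$ is an absolute constant.*

*Proof.* Let $R(a)$ be the lower triangular matrix with positive diagonal such that $RR^\top=(I+\epsilon^{-2}\Omega(a))^{-1}$. It is definable in $(a,\epsilon)$, its entries are bounded by one, and its diagonal entries are at least $c\epsilon$. Moreover,

$$|R(a)^{-1}b|^2=|b|^2+\epsilon^{-2}K(a,b).\tag{12}$$

Hence the fibre of $A_\epsilon$ over $a$ has volume $O(\det R(a))$.

Sort the points $a$ by the dyadic sizes of the diagonal entries of $R(a)$. There are $O(|\log\epsilon|^h)$ classes. By equation 10, one class $U=\{a:\beta_j\le R_{jj}(a)\le2\beta_j\text{ for all }j\}$ satisfies $\operatorname{vol}U\cdot\prod_j\beta_j\ge\epsilon^{2\lambda+o(1)}$.

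Let $a=T(z)$ be the map into $U$ given by Lemma 3.2, and put

$$b=S(z)z',\qquad S(z)=c\,R(a)\operatorname{diag}\big(\beta_j/R_{jj}(a)\big).$$

For a small constant $c$, equation 12 shows that $(a,b)\in A_\epsilon$ for all $z'\in[0,1]^h$. The map $(z,z')\mapsto(a,b)$ is triangular, with diagonal product at least $\epsilon^{2\lambda(1+\eta)+o(1)}$.

Apply Lemma 3.1 to $(T,S)$ and continue as in the proof of Theorem 6.1(a), expanding in $z$ only. This gives equation 9 for any $\mu>\lambda+\frac h{2(r+1)}$. The resulting map is a diagonal map followed by $O(d^2)$ shears. Each is either a polynomial shear in at most $h$ variables, or has the form $y_j\mapsto y_j+Q(x)y_i$ with $i<j$.

A shear of the second kind is a product of five shears of the first kind. Add $Q(x)$ to $y_i$, add $y_i^2/2$ to $y_j$, and subtract $Q(x)$ from $y_i$. Then subtract $y_i^2/2$ and $Q(x)^2/2$ from $y_j$, in two steps. By Lemma 6.2 the total cost is $O(d^2)$ layers for every $r$. Let $r\to\infty$. $\square$
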